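# Deep Neural Networks with Noisy Low-Dimensional Covariates: The Optimal Rate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakada and Imaizumi showed that the error of deep neural networks (DNNs) is governed by the Minkowski dimension $d$ of the covariates, without the doubling or manifold assumptions used for earlier estimators. We determine what this generality costs when the covariates are observed through Gaussian noise in $\mathbb R^D$ and training must run in polynomial time. Let $\Lambda\in[1,\infty]$ measure how far the support is from being regular. For Hölder targets of order $\beta\le1$, the minimax rate does not depend on $\Lambda$. When $D$ is at least the sample size, we construct a ReLU network, trained in polynomial time, that loses a factor of at most $\Lambda$ in sample size, up to logarithms. Under the bipartite planted clique conjecture, we prove that no polynomial-time estimator has a better exponent, for any polynomial scaling of $D$, $\Lambda$ and the noise level. Thus manifolds and regular fractals are learned efficiently at the minimax rate, whereas general sets of the same Minkowski dimension are not.

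## 1. Introduction

A leading explanation for the success of *deep neural networks* on high-dimensional data is that such data have low intrinsic dimension. Nakada and Imaizumi (2020) made this precise in great generality. If the covariates have Minkowski dimension below $d$ and the target is $\beta$-Hölder, a least-squares DNN has squared error $\tilde O(n^{-2\beta/(2\beta+d)})$. They present the generality as an advantage of DNNs, since the guarantees they compare with require a manifold or a doubling measure.

Their theorem sets two matters aside. The covariates lie exactly on the low-dimensional set, and the cost of training is ignored. We show that the distinction between Minkowski and doubling assumptions becomes decisive when both are taken into account.

Consider independent observations $(X_i,Y_i)$ from the model
$$
X_i=Z_i+\sigma\zeta_i,\qquad Y_i=f_0(Z_i)+\xi_i,\qquad Z_i\sim\mu. \tag{1}
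$$
The latent point $Z_i$ is unobserved and lies in a $d$-dimensional subset of the unit ball of $\mathbb R^D$. The variables $Z_i$, $\zeta_i\sim N(0,I_D)$ and $\xi_i\sim N(0,1)$ are independent, and $\sigma\in(0,1]$ is known. The generalization error is
$$
\mathcal R(\hat f)=E\big(\hat f(X)-f_0(Z)\big)^2,
$$
where $(Z,X)$ is a new draw. The noise has length about $\sigma\sqrt D$, which may far exceed the diameter of the support. Its effect is measured by
$$
\lambda=\sigma^4D .
$$

The regularity of the support is measured by a number $\Lambda$, defined in Section 2. Manifolds and regular fractals have $\Lambda=1$, and $\Lambda=\infty$ leaves only the Minkowski condition. Put
$$
h_0=n^{-\frac1{2\beta+d}},\qquad
h_\Lambda=\min\Big\{\Big(\frac{\Lambda\lambda}{n}\Big)^{\frac1{d+4}},\ \Big(\frac\lambda n\Big)^{\frac1{2d+4}},\ \lambda^{\frac14}\Big\},
$$
$$
h_{\rm stat}=1\wedge\max\Big\{h_0,\ \sigma,\ \Big(\frac\lambda n\Big)^{\frac1{d+4}}\Big\},\qquad
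h_{\rm poly}=1\wedge\max\{h_0,\ \sigma,\ h_\Lambda\}.
$$
The minimax rate is $h_{\rm stat}^{2\beta}$ up to logarithms. **Our main result is that, for $D\ge n$, the optimal rate in polynomial time is $h_{\rm poly}^{2\beta}$, up to a factor $n^{o(1)}$.** The upper bound is unconditional. The lower bound assumes the bipartite planted clique conjecture. Table 1 gives an example.

| Estimators | Support | Generalization error |
|---|---|---|
| All, with clean covariates | Minkowski | $n^{-2/(d+2)}$ |
| All | Minkowski or regular | $n^{-2/(d+4)}$ |
| **Polynomial time** | Regular ($\Lambda=1$) | $n^{-2/(d+4)}$ |
| **Polynomial time** | General $\Lambda$ | $(\Lambda/n)^{2/(d+4)}\wedge n^{-1/(d+2)}$ |
| **Polynomial time** | Minkowski ($\Lambda=\infty$) | $n^{-1/(d+2)}$ |
| $k$-NN, Nadaraya–Watson | A circle | at least $c(\log n)^{-2}$ |

*Table 1: Rates for $\beta=1$, $D=n$ and, except in the first row, $\sigma=D^{-1/4}$.*

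The result is simplest in terms of sample size. To reach error $h^{2\beta}$ with $\sigma<h<1\wedge\lambda^{1/4}$, the noise requires about $\lambda h^{-d-4}$ observations. In polynomial time it requires
$$
\lambda h^{-d-4}\cdot\min\{\Lambda,h^{-d}\}.
$$
The price of efficiency is therefore the regularity constant itself. Without regularity, the dimension in this term doubles.

The main technical tool is a *localized* semidefinite program. Noise on a set of $m$ observations has spectral size about $\sqrt{\lambda m}$, so a cluster is easier to find inside a small set known to contain it. We alternate between solving the program and using its solution to propose smaller sets. Each round halves the error until it reaches the final rate.

The contributions are as follows.

1. We give a polynomial-time DNN estimator with rate $h_{\rm poly}^{2\beta}$. It needs no knowledge of $\Lambda$, no separation between clusters and no lower bound on a density.
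2. We prove a matching computational lower bound by reduction. It covers every efficient training method and every architecture.
3. On regular supports, the estimator is minimax optimal up to logarithms for all $n$, $\sigma$ and $D\ge 2d+2$. Nearest-neighbor and Nadaraya–Watson estimators can be far from optimal there.

Section 2 defines the classes of distributions. Section 3 approximates the latent points, and Section 4 bounds the generalization error from above and below. Section 5 discusses related studies, and Section 6 concludes. Full proofs are in the appendix.

### 1.1 Basic Notation

We write $[n]=\{1,\dots,n\}$ and $L=\log n$, with $n\ge3$. Vector norms are Euclidean. $B(x,r)$ is a closed ball, and $\mathcal N(E,\varepsilon)$ is the least number of $\varepsilon$-balls covering $E$. For $\beta\in(0,1]$, the class $\mathcal H(\beta)$ consists of all $f:\mathbb R^D\to[-1,1]$ with $|f(z)-f(z')|\le\|z-z'\|^\beta$.

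Constants $c,C$ may depend on $\beta$, $d$ and the constant $A$ below, but never on $n,D,\sigma,\Lambda$. Polynomial time covers both training and evaluation. As is usual for Gaussian problems, algorithms may use real arithmetic and draw Gaussian variables.

## 2. Intrinsic Low Dimensionality of Noisy Covariates

### 2.1 Empirical Motivation

In their real-data experiment, Nakada and Imaizumi add Gaussian noise to MNIST images and study the resulting classification error. Model (1) describes this kind of experiment with noise in every coordinate. It is also used for cryo-electron microscopy, where the noise is much larger than the signal (Fefferman et al., 2023).

In model (1), the support of $X$ is all of $\mathbb R^D$, so its Minkowski dimension is uninformative. Squared distances between observations fluctuate by $\sigma^2\sqrt D=\sqrt\lambda$. Hence raw distances resolve the latent set only down to the scale $\lambda^{1/4}$.

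### 2.2 Notion of Intrinsic Dimensionality

**Definition 1 (Minkowski dimension and regularity constant).** Fix $d>0$ and $A\ge1$. For $\Lambda\in[1,\infty]$, let $\mathcal P(d,\Lambda)$ be the set of probability measures whose support $E\subset B(0,1)$ satisfies
$$
\mathcal N(E,\varepsilon)\le A\varepsilon^{-d}\qquad(0<\varepsilon\le1), \tag{M}
$$
$$
\mathcal N(E\cap B(x,r),\varepsilon)\le A\Lambda(r/\varepsilon)^d\qquad(x\in\mathbb R^D,\ 0<\varepsilon\le r). \tag{R}
$$

Condition (M) is the Euclidean form of the covering bound used by Nakada and Imaizumi. Condition (R) limits how abruptly the set can branch at one scale. For example, $h^{-d}$ orthogonal vectors of length $h$ satisfy (M), but need $\Lambda\asymp h^{-d}$.

**Relationship to other dimensions.** Suppose $\mu(B(z,r))\le C'(r/\varepsilon)^d\mu(B(z,\varepsilon))$ for all $z\in E$ and $\varepsilon\le r$, as in the definition of the regularity dimension. Take a maximal $\varepsilon$-separated subset of $E\cap B(x,r)$. The $\varepsilon/2$-balls around its points are disjoint, and each carries at least a fraction $(\varepsilon/6r)^d/C'$ of $\mu(B(x,2r))$. Thus $\mu\in\mathcal P(d,1)$ with $A=6^dC'$. This includes the uniform measures on compact smooth manifolds and on the Koch curve.

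## 3. Approximation Results

We first look for weights $P_{ij}$, computed from the covariates alone, such that $\sum_jP_{ij}Z_j$ is close to $Z_i$. The weights must also be spread out enough to average away the noise.

### 3.1 Preparation

One observation can be split into several by Gaussian cloning (Brennan, Bresler and Huleihel, 2018). Draw independent $g_1,\dots,g_R\sim N(0,I_D)$ with average $\bar g$. Given $Z$, the vectors
$$
X+\sigma\sqrt R\,(g_t-\bar g),\qquad t\in[R], \tag{2}
$$
are independent with law $N(Z,R\sigma^2I_D)$, as their covariances show.

Set $T=1+\lceil2\log_2(1/h_0)\rceil$. Split each $X_i$ into copies $X_i^{(0)},\dots,X_i^{(T+1)}$ of variance $\bar\sigma^2=(T+2)\sigma^2\le CL\sigma^2$. With a large absolute constant $C_0$, define
$$
\hat\Delta_{ij}=\|X^{(0)}_i-X^{(0)}_j\|^2-2\bar\sigma^2D\,\mathbf 1_{i\ne j},\qquad
\kappa(m)=C_0\bar\sigma^2\big(\sqrt{DmL}+mL\big).
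$$

**Definition 2 (Localized program).** Let $\mathcal S$ be a family of subsets of $[n]$. The variables are positive semidefinite $n\times n$ matrices $P_S$, $S\in\mathcal S$, where $P_S$ vanishes outside $S\times S$. Their sum $P$ must have nonnegative entries and unit row sums. The program minimizes
$$
\langle P,\hat\Delta\rangle+3\,\mathrm{pen},\qquad \mathrm{pen}=\sum_{S\in\mathcal S}\kappa(|S|)\operatorname{tr}P_S .
$$

For $\mathcal S=\{[n]\}$, this is a penalized form of the $K$-means relaxation of Peng and Wei (2007).

**Algorithm.** Start from $\mathcal S_1=\{[n],\{1\},\dots,\{n\}\}$. For $t=1,\dots,T$, do the following.

1. Solve the program for $\mathcal S_t$ to additive accuracy $nh_0^2$. Let $P_i$ be the $i$-th row of $P$, and put $e_i=C_0\bar\sigma^2(\sqrt{DL}\,\|P_i\|+L)$.
2. Compute the dissimilarities
$$
\psi_{ij}=\Big\|\sum_k(P_{ik}-P_{jk})X_k^{(t)}\Big\|^2-\bar\sigma^2D\|P_i-P_j\|^2+2e_i+2e_j .
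$$
3. Let $\mathcal S_{t+1}$ consist of $\mathcal S_1$ and all nonempty sets $\{j:\psi_{ij}\le x\}$, for $i\in[n]$ and $x\in\mathbb R$.

The output is $(P,e,\psi)$ from the last round. The *exhaustive variant* uses all nonempty subsets of $[n]$ in every round.

The algorithm runs in polynomial time. Each family has at most $n^2+n+1$ members, and each feasible set is bounded. An explicit relative interior point is obtained by taking $P_S=I_S/(4|\mathcal S|)$, adding $\mathbf 1\mathbf 1^\top/(2n)$ to $P_{[n]}$, and completing the row sums with the singletons. The ellipsoid method therefore returns a feasible point of the required accuracy.

### 3.2 Approximation with Low Dimensionality

For the analysis, define
$$
w_i=\sum_jP_{ij}Z_j,\qquad \delta_i^2=\|Z_i-w_i\|^2+e_i,\qquad V=\sum_i\delta_i^2 .
$$

**Theorem 1 (Approximation of the latent points).** Let $\mu\in\mathcal P(d,\Lambda)$, and suppose that $D\ge n$ or $\Lambda=1$. If $h_{\rm poly}<1$, then with probability at least $1-C/n$ the output satisfies
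$$
V/n\le CL^3h_{\rm poly}^2 .
$$
For the exhaustive variant, the same holds with $h_{\rm stat}$ in place of $h_{\rm poly}$, for all $D$ and $\Lambda$.

The proof uses (R) for only one absolute value of the ratio $r/\varepsilon$. Hence any support satisfying (M) with a bounded doubling constant obeys the bound for $\Lambda=1$.

**Proof Outline of Theorem 1.** The program competes with every partition of $[n]$ into cells $Q$, at the price $\kappa(|S|)$ for any available set $S\supset Q$. Consider the points whose current error is about $r$, and divide them into cells of diameter much smaller than $r$. There are $O(r^{-d})$ such cells. Each lies in a set proposed by the previous round, and by (R) each index belongs to $O(\Lambda)$ of these sets. The total price is then about $\sqrt{\lambda n\Lambda r^{-d}}$, which yields the contraction.

## 4. Generalization Results

For the upper bound we write the sample size as $2n$, which changes only constants. Run the algorithm on the first $n$ covariates. Put $K_0=\lceil Ah_0^{-d}\rceil$ and $K=K_0\lceil2\log(1/h_0)\rceil$.

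Starting from the empty set, build $I\subset[n]$ by $K\wedge n$ greedy steps. Each step adds the index that most decreases
$$
\Phi(I)=\sum_{i=1}^n\min\Big\{1,\min_{j\in I}\psi_{ij}\Big\}.
$$
If several indices of $I$ have the same row $P_j$, keep only one; this does not change $\Phi$. For $j\in I$, define
$$
c_j=\sum_kP_{jk}X_k^{(T+1)},\qquad
\ell_j(x)=\|c_j\|^2-2\langle c_j,x\rangle-\bar\sigma^2D\|P_j\|^2+2e_j .
$$
Let $\hat\jmath(x)$ minimize $\ell_j(x)$ over $j\in I$. Let $b_j$ be the average of the labels in the second half of the sample with $\hat\jmath(X_i)=j$, clipped to $[-1,1]$. Set $b_j=0$ if there are none. The estimator is
$$
\hat f(x)=\max_{j\in I}\{b_j-H\ell_j(x)\}+H\min_{j\in I}\ell_j(x), \tag{3}
$$
where $H=nK^2/(\sigma\min_{j\ne j'}\|c_j-c_{j'}\|)$, or $H=1$ if $|I|=1$.

The functions $\ell_j$ are affine, and maxima and minima are computed by binary trees of ReLU units. Hence $\hat f$ is a ReLU network with $O(\log n)$ layers and $O(KD)$ weights. Joining local values by a maximum follows Nakada and Imaizumi.

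### 4.1 Generalization Error with Low Dimensionality

**Theorem 2 (Generalization in polynomial time).** Suppose that $D\ge n$ or $\Lambda=1$. For every $\mu\in\mathcal P(d,\Lambda)$ and $f_0\in\mathcal H(\beta)$, the network (3) satisfies
$$
\mathcal R(\hat f)\le C(\log n)^3\,h_{\rm poly}^{2\beta}.
$$
With the exhaustive variant, $\mathcal R(\hat f)\le C(\log n)^3h_{\rm stat}^{2\beta}$ for all $D$ and $\Lambda$.

The network may have many more weights than observations, so this bound does not come from counting parameters.

**Proof Outline of Theorem 2.** The largest noise term in $\|X-c_j\|^2$ is common to all $j$ and cancels when scores are compared. Consequently $\hat\jmath(X)$ selects a point $w_j$ that is nearly closest to $Z$. Theorem 1 bounds the resulting bias, and the $K$ averages have total variance $O(K/n)$.

### 4.2 Minimax Optimal Rate with Low Dimensionality

The next bound is the benchmark for the computational result. Here and below, $A_0$ is a constant depending only on $d$.

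**Theorem 3 (Minimax lower bound).** Let $A\ge A_0$ and $D\ge2d+2$. Then
$$
\inf_{\check f}\ \sup_{\mu\in\mathcal P(d,1),\,f_0\in\mathcal H(\beta)}\mathcal R(\check f)\ge c\,h_{\rm stat}^{2\beta},
$$
where the infimum is over all estimators based on $n$ observations.

Thus $\Lambda$ has no statistical cost. Since $h_{\rm poly}\le h_{\rm stat}$ when $\Lambda=1$, regular supports have no computational cost either.

### 4.3 Optimal Rate in Polynomial Time

The *bipartite planted clique* problem asks for a test between two $M\times D'$ matrices. Under the null hypothesis, the entries are independent fair bits. Under the alternative, a uniformly random $k\times l$ submatrix is then set to one.

**Conjecture (Brennan and Bresler, 2020, Conjecture 2.3).** Let $M$ and $D'$ be polynomial in one another, with $k=o(\sqrt M)$ and $l=o(\sqrt{D'})$. Then no randomized polynomial-time test has both error probabilities tending to zero.

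**Theorem 4 (Computational lower bound).** Assume the conjecture, and let $A\ge A_0$. Let $D=\lfloor n^{a_1}\rfloor$, $\sigma=n^{-a_2}$ and $\Lambda=n^{a_3}$, where $a_1>0$, $a_2\ge0$ and $a_3\in[0,\infty]$. For every $\eta>0$, there is no randomized polynomial-time estimator such that, for all large $n$,
$$
\sup_{\mu\in\mathcal P(d,\Lambda),\,f_0\in\mathcal H(\beta)}\mathcal R(\check f)\le n^{-\eta}\,h_{\rm poly}^{2\beta}.
$$

Theorems 2 and 4 determine the optimal exponent whenever $a_1\ge1$.

**Proof Outline of Theorem 4.** The hard support is a union of stars. Each has about $\Lambda\wedge h^{-d}$ arms of length about $h$, pointing in random directions. We turn the given matrix into samples from one arm and its center, and simulate all the other arms. The estimator cannot tell which arm came from the matrix, so it must predict well on that arm too. This reveals the planted submatrix.

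The reduction must also supply labels without knowing which rows are planted. We give every row the label of an arm. We then add artificial samples at the center whose labels cancel the resulting error exactly.

## 5. Comparison with Related Studies

### 5.1 Nonparametric Analysis for DNNs

Intrinsic rates on manifolds are due to Schmidt-Hieber (2019) and Chen et al. (2022). Nagler and Langer (2026) sharpen the approximation theory on Minkowski sets. Jiao et al. (2023) allow a thin neighborhood of a manifold, and Zhang et al. (2023) use an effective Minkowski dimension of the observed covariates. These results do not give intrinsic rates when the noise is longer than the support, and they do not bound training time.

Fefferman et al. (2023, 2026) fit manifolds and denoise data under large Gaussian noise, without matching lower bounds. Kiani, Wang and Weber (2024) prove hardness of learning networks on certain manifolds, and show that efficiently reconstructible manifolds are easy. Our hard supports have fewer points than the sample, and the difficulty comes entirely from the noise.

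### 5.2 Clustering and Computational Lower Bounds

The closest work is Even, Giraud and Verzelen (2024), which follows a prediction of Lesieur et al. (2016). They study $K$ balanced, separated Gaussian clusters with $D\ge n$. In our notation and up to logarithms, the squared separation needed is $\sigma^2+\sqrt{\lambda K/n}$ for exact $K$-means. For low-degree polynomials it is $\sqrt\lambda\wedge K\sqrt{\lambda/n}$. The term $K\sqrt{\lambda/n}$ is attained by the relaxation analyzed by Giraud and Verzelen (2019).

Substituting $K=h^{-d}$ suggests both $h_{\rm stat}$ and our endpoint $\Lambda=\infty$. The two-cluster calculation behind Theorem 3 is also of a known type (Giraud and Verzelen, 2019; Ndaoud, 2022). What is new here is the dependence on $\Lambda$, the localized program that attains it, and a tight reduction for labeled data. The reduction applies to all efficient estimators, rather than to low-degree polynomials alone.

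It uses Gaussianization and cloning ideas from Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Our Hadamard step is a form of the latter's reflection cloning. The comparison of sampling with and without replacement follows Berthet and Rigollet (2013).

### 5.3 Other Adaptive Methods with Intrinsic Low Dimensionality

With clean covariates, $k$-NN and Nadaraya–Watson estimators adapt to regular measures (Kpotufe, 2011; Kpotufe and Garg, 2013). Gaussian kernel machines adapt to the Minkowski dimension (Hamm and Steinwart, 2021). Under noise, the first two stall at the resolution of raw distances, even on a circle.

**Proposition 5 (Distance-based estimators).** Let $d\ge1$, $D\ge2$ and $A\ge A_0$. There are $\mu\in\mathcal P(d,1)$ and $f_0\in\mathcal H(\beta)$ with the following property. If $\check f(x)$ depends only on the pairs $(\|x-X_i\|,Y_i)$, $i\in[n]$, then
$$
\mathcal R(\check f)\ge c\,(1\wedge\lambda)^{\beta/2}(\log n)^{-2\beta}.
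$$

The network (3) passes this barrier because its first layer is learned from the data.

## 6. Conclusion

With noisy covariates, the Minkowski dimension determines what can be learned, and the regularity constant determines the additional cost of learning it efficiently. For $D\ge n$ we have found this cost up to $n^{o(1)}$, conditionally on a planted clique conjecture.

The results are limited to $\beta\le1$ and isotropic Gaussian noise of known variance. When $D<n$ and $\Lambda$ grows, Theorem 4 still holds, but we do not claim that it is tight. Our network is trained by convex programs, and we do not know whether gradient descent attains the same rate.

## Appendix A. Supportive Discussion

### A.1 Standard Facts

**(F1)** Let $g,g'\sim N(0,I_D)$ be independent, and let $v$ be fixed. With probability at least $1-Cn^{-4}$,
$$
|\langle v,g\rangle|\le C\|v\|\sqrt L,\qquad
\big|\|g\|^2-D\big|+|\langle g,g'\rangle|\le C(\sqrt{DL}+L),
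$$
where $C$ is absolute.

**(F2)** For an $m\times D$ standard Gaussian matrix $\Xi$, with probability at least $1-2e^{-x^2/2}$,
$$
\|\Xi\Xi^\top-DI\|_{\rm op}\le2\sqrt D(\sqrt m+x)+(\sqrt m+x)^2 .
$$
This follows from Davidson and Szarek (2001, Theorem II.13).

**(F3)** Consider $m$ draws from an urn with $M$ balls of at most $J$ types. The laws of the sequence of types, with and without replacement, differ by at most $2Jm/M$ in total variation (Diaconis and Freedman, 1980, Theorem 4).

**(F4)** A function on a subset of $\mathbb R^D$ that satisfies the bounds defining $\mathcal H(\beta)$ extends to a member of $\mathcal H(\beta)$. This is McShane's extension, followed by clipping.

### A.2 Supports for the Lower Bounds

Put $q=\lfloor d\rfloor+1$ and $D'=D-q$. Write $\mathbb R^D=\mathbb R^q\times\mathbb R^{D'}$, and identify $\gamma\in\mathbb R^q$ with $(\gamma,0)$.

**Lemma 6.** For $0<s\le c$, there is a $4s$-separated set $\Gamma_s\subset\mathbb R^q\cap B(0,1/2)$ with $cs^{-d}\le|\Gamma_s|\le s^{-d}$ and the following property. Suppose $E\subset\bigcup_{\gamma\in\Gamma_s}B(\gamma,s)$ has at most $2\Lambda$ points in each ball and at most $2s^{-d}$ points in total. Then every probability measure on $E$ belongs to $\mathcal P(d,\Lambda)$, provided $A\ge A_0$.

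*Proof.* Let $\theta=2^{-q/d}<1/2$ and
$$
\mathcal C=\Big\{(4\sqrt q)^{-1}\sum_{j\ge0}\theta^j\omega_j:\ \omega_j\in\{0,1\}^q\Big\}.
$$
Two points whose digits first differ at position $j$ are at distance between $c_1\theta^j$ and $\theta^j$, where $c_1=c_1(d)\in(0,1)$. Each digit has $\theta^{-d}$ values. Hence
$$
\mathcal N(\mathcal C\cap B(x,r),\varepsilon)\le C(r/\varepsilon)^d\qquad(\varepsilon\le r).
$$
Let $m$ be the largest integer with $c_1\theta^m\ge4s$. Take for $\Gamma_s$ the $\theta^{-md}$ points whose digits vanish from position $m$ on.

If $\varepsilon\ge2s$, an $\varepsilon/2$-cover of $\mathcal C\cap B(x,r+s)$ gives an $\varepsilon$-cover of $E\cap B(x,r)$. This proves (M) and (R) at those scales.

If $\varepsilon<2s$, then (M) follows from the bound on $|E|$. Also, $B(x,r)$ meets at most $C(1+r/s)^d\le C'(r/\varepsilon)^d$ of the balls $B(\gamma,s)$, which gives (R). ∎

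## Appendix B. Proof of Main Results

### B.1 Proof of Theorem 1

We condition on $Z_1,\dots,Z_n$. Write $\Delta_{ij}=\|Z_i-Z_j\|^2$, and let $\operatorname{diam}Q$ be the diameter of $\{Z_i:i\in Q\}$.

**Lemma 7 (Oracle inequality).** With probability at least $1-Cn^{-2}$, the following holds for every family $\mathcal S$ simultaneously. Let $\{Q\}$ be any partition of $[n]$, with sets $S(Q)\in\mathcal S$ containing $Q$. Then every solution of accuracy $nh_0^2$ satisfies
$$
V\le C_1\Big(nh_0^2+\sum_Q\big[\,|Q|(\operatorname{diam}Q)^2+\kappa(|S(Q)|)\,\big]\Big),
$$
where $C_1$ is absolute.

*Proof.* Write $X_i^{(0)}=Z_i+\bar\sigma g_i$ and $G_{ij}=\bar\sigma^2(\langle g_i,g_j\rangle-D\mathbf 1_{i=j})$. Then
$$
\hat\Delta_{ij}=\Delta_{ij}+2\bar\sigma\langle Z_i-Z_j,g_i-g_j\rangle+G_{ii}+G_{jj}-2G_{ij}.
$$
By (F1), the second term is at most $\Delta_{ij}/2+C\bar\sigma^2L$ in absolute value, for all $i,j$. Apply (F2) with $x^2=8mL$ to each of the at most $n^m$ sets of size $m$. This gives $\|G_{S\times S}\|_{\rm op}\le\kappa(|S|)$ for every $S\subset[n]$. Both events hold together with probability at least $1-Cn^{-2}$.

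On these events, every feasible point satisfies $|\langle P,G\rangle|\le\mathrm{pen}$, because each $P_S$ is positive semidefinite. Since $P$ is symmetric with unit row sums, the terms $G_{ii}+G_{jj}$ contribute the constant $2\operatorname{tr}G$. Put $U=\langle P,\Delta\rangle+\mathrm{pen}$. Using $P_{ij}\ge0$, we obtain
$$
\tfrac12U-Cn\bar\sigma^2L\ \le\ \langle P,\hat\Delta\rangle+3\,\mathrm{pen}-2\operatorname{tr}G\ \le\ 5U+Cn\bar\sigma^2L. \tag{4}
$$

The partition gives a feasible point: add $\mathbf 1_Q\mathbf 1_Q^\top/|Q|$ to $P_{S(Q)}$ for each $Q$. Its value of $U$ is at most the sum over $Q$ in the lemma, and that sum is at least $C_0n\bar\sigma^2L$. By (4), the value of $U$ at the solution obeys the bound claimed for $V$.

It remains to compare $V$ with $U$. Jensen's inequality gives $\sum_i\|Z_i-w_i\|^2\le\langle P,\Delta\rangle$. Moreover,
$$
\sum_i\|P_i\|\le\sum_S\sqrt{|S|}\,\|P_S\|_F\le\sum_S\sqrt{|S|}\operatorname{tr}P_S .
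$$
Hence $\sum_ie_i\le\mathrm{pen}+C_0n\bar\sigma^2L$, so $V\le U+C_0n\bar\sigma^2L$. ∎

**Lemma 8 (Dissimilarities).** In each round, with probability at least $1-Cn^{-2}$, all $i,j$ satisfy
$$
\psi_{ij}\le5(\Delta_{ij}+\delta_i^2+\delta_j^2),\qquad
\|Z_i-w_j\|^2+e_j\le2\delta_i^2+4\psi_{ij}. \tag{5}
$$

*Proof.* The matrix $P$ of round $t$ is independent of the copies $X^{(t)}$. Condition on it and put $a=P_i-P_j$. Then $\sum_ka_kX_k^{(t)}=w_i-w_j+\bar\sigma\|a\|g$ with $g$ standard Gaussian, and $\|a\|\le\|P_i\|+\|P_j\|\le2$. For $C_0$ large, (F1) gives
$$
\big|2\bar\sigma\|a\|\langle w_i-w_j,g\rangle+\bar\sigma^2\|a\|^2(\|g\|^2-D)\big|\le\tfrac12\|w_i-w_j\|^2+e_i+e_j
$$
for all pairs. Therefore
$$
\tfrac12\|w_i-w_j\|^2+e_i+e_j\le\psi_{ij}\le\tfrac32\|w_i-w_j\|^2+3(e_i+e_j).
$$
The triangle inequality now gives (5). ∎

**Proof of Theorem 1.** We work on the events of Lemma 7 and of Lemma 8 for all rounds. They hold together with probability at least $1-C/n$.

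*Step 1. Two direct cases.* For the exhaustive variant, let $h=h_{\rm stat}<1$. By (M), there is a partition into at most $Ah^{-d}$ cells of diameter at most $2h$. Take $S(Q)=Q$. Lemma 7 and the Cauchy–Schwarz inequality give
$$
V\le C\big(nh^2+\bar\sigma^2\sqrt{DLnh^{-d}}+\bar\sigma^2nL\big)\le CL^2nh^2 .
$$

From now on let $h=h_{\rm poly}<1$. If $h\ge\lambda^{1/4}$, the partition into singletons gives $V\le Cn(h_0^2+\kappa(1))\le CL^2nh^2$.

Otherwise, $h$ is at least one of the other two terms in $h_\Lambda$. With $\Lambda'=\min\{\Lambda,h^{-d}\}$, this means
$$
\lambda\Lambda'h^{-d}/n\le h^4 . \tag{6}
$$
We also have
$$
\sigma^2\Lambda'\le h^2. \tag{7}
$$
For $\Lambda=1$, this is $\sigma\le h$. For $D\ge n$, it follows from (6) and $\Lambda'\le h^{-d}$.

*Step 2. A partition for the next round.* Let $w_i,\delta_i,\psi_{ij}$ and $V_t$ refer to round $t$. Fix an absolute constant $\alpha\in(0,1)$ with $16C_1\alpha^2\le1/2$.

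The *levels* are $1$ and the numbers $2^kh<1$, $k\ge0$. There are at most $CL$ of them. Let $r_i$ be the smallest level that is at least $1\wedge\delta_i$. Then $r_i^2\le4\delta_i^2+h^2$.

For each level $r$, choose a maximal subset of $\{i:r_i=r\}$ whose latent points are more than $\alpha r$ apart. Assign every index of that level to a chosen index within distance $\alpha r$. This produces cells $Q$ with centers $i(Q)$. By (M), level $r$ has at most $Cr^{-d}$ cells. Also,
$$
\sum_Q|Q|(\operatorname{diam}Q)^2\le4\alpha^2\sum_ir_i^2\le16\alpha^2V_t+4nh^2 . \tag{8}
$$

For a cell of level $r<1$, put $S(Q)=\{j:\psi_{i(Q)j}\le15r^2\}$. The first inequality in (5) shows that $Q\subset S(Q)$. For a cell of level $1$, put $S(Q)=[n]$. All these sets belong to $\mathcal S_{t+1}$.

*Step 3. Bounded overlap.* Let $Q$ have level $r$, and let $j\in S(Q)$. Then
$$
\|Z_{i(Q)}-w_j\|\le8r .
$$
For $r<1$, the second inequality in (5) bounds the square by $62r^2$. For $r=1$, both points lie in the unit ball. Note that this holds however large $\delta_j$ is.

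The centers of level $r$ are more than $\alpha r$ apart. By (R), at most $A\Lambda(16/\alpha)^d$ of them lie in $B(w_j,8r)$. There are also at most $Ch^{-d}$ of them in total. Hence each $j$ belongs to $S(Q)$ for at most $C\Lambda'$ cells of level $r$. It follows that
$$
\sum_{Q\text{ of level }r}|S(Q)|\le Cn\Lambda',\qquad
\sum_{Q\text{ of level }r}\sqrt{|S(Q)|}\le C\sqrt{n\Lambda'r^{-d}} .
$$
Summing over the levels and using (6) and (7),
$$
\sum_Q\kappa(|S(Q)|)\le C\bar\sigma^2\big(\sqrt{DLn\Lambda'h^{-d}}+L^2n\Lambda'\big)\le CL^3nh^2 . \tag{9}
$$

*Step 4. Contraction.* Lemma 7, (8) and (9) give
$$
V_{t+1}\le V_t/2+CL^3nh^2 .
$$
By (6), $\lambda\le n$. The partition with a single cell therefore gives $V_1\le C(n+\kappa(n))\le CL^2n$. Since $2^{1-T}\le h_0^2\le h^2$, we conclude that $V_T\le CL^3nh^2$. ∎

### B.2 Proof of Theorem 2

Let $h$ be $h_{\rm poly}$, or $h_{\rm stat}$ for the exhaustive variant. From (3), $b_{\hat\jmath(x)}\le\hat f(x)\le\max_jb_j$. So the loss is at most $4$, and we may assume $h<1$. Events of probability $C/n\le Ch_0^{2\beta}$ may be ignored. In particular, we may assume the conclusion of Theorem 1, and (5) for the last round.

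Fix a partition of the support into at most $K_0$ Borel sets $U$ of diameter at most $2h_0$.

*Step 1. Greedy selection.* From each set $U$ containing a sample point, choose the index with the least $\delta_j$. Call the resulting set $I^*$. By (5), $\Phi(I^*)\le20nh_0^2+10V$. For any $I'\subset[n]$,
$$
\Phi(I')-\Phi(I^*)\le\sum_{j\in I^*}\big[\Phi(I')-\Phi(I'\cup\{j\})\big].
$$
As in Nemhauser, Wolsey and Fisher (1978), each greedy step therefore multiplies any positive excess over $\Phi(I^*)$ by at most $1-1/K_0$. Since $\Phi(\emptyset)=n$, we get $\Phi(I)\le\Phi(I^*)+nh_0^2$. Put $\phi_i=\delta_i^2+\min\{1,\min_{j\in I}\psi_{ij}\}$. Then
$$
\frac1n\sum_i\phi_i\le CL^3h^2 . \tag{10}
$$

*Step 2. A new observation.* Let $X=Z+\sigma\zeta$. Write $c_j=w_j+\bar\sigma\|P_j\|g_j$. Given $P$, $I$ and the latent points, each $g_j$ is standard Gaussian and independent of $\zeta$. Expanding the square gives
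$$
\begin{aligned}
\ell_j(X)+\|X\|^2-\sigma^2\|\zeta\|^2={}&\|Z-w_j\|^2+2e_j+2\big\langle Z-w_j,\ \sigma\zeta-\bar\sigma\|P_j\|g_j\big\rangle\\
&-2\sigma\bar\sigma\|P_j\|\langle\zeta,g_j\rangle+\bar\sigma^2\|P_j\|^2(\|g_j\|^2-D).
\end{aligned}
$$
By (F1), outside an event of probability $C/n$, the last three terms total at most $\frac12\|Z-w_j\|^2+e_j$ in absolute value, for all $j$. The left side differs from $\ell_j(X)$ by a quantity free of $j$. Hence
$$
\|Z-w_{\hat\jmath(X)}\|^2\le6\min_{j\in I}\big(\|Z-w_j\|^2+e_j\big).
$$
The left side is also at most $4$. Together with (5), this gives
$$
\|Z-w_{\hat\jmath(X)}\|^2\le C\big(\|Z-Z_i\|^2+\phi_i\big)\qquad\text{for every }i\in[n]. \tag{11}
$$

*Step 3. Bias.* Call $U$ deficient if it contains fewer than $n\mu(U)/2$ of $Z_1,\dots,Z_n$. By Chebyshev's inequality, the expected $\mu$-mass of the deficient sets is at most $4K_0/n\le Ch_0^{2\beta}$.

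If $Z$ lies in a set that is not deficient, raise (11) to the power $\beta$ and average over the sample points in that set. After integration over $Z$, each index has weight at most $2/n$. By concavity and (10),
$$
E\|Z-w_{\hat\jmath(X)}\|^{2\beta}\le CL^3h^{2\beta}.
$$
Given the map $\hat\jmath$, let $m_j=E[f_0(Z)\mid\hat\jmath(X)=j]$. A conditional mean minimizes squared error, so
$$
E\big(m_{\hat\jmath(X)}-f_0(Z)\big)^2\le E\big(f_0(w_{\hat\jmath(X)})-f_0(Z)\big)^2\le CL^3h^{2\beta}.
$$

*Step 4. Variance and realization.* Condition on the first half of the sample and its copies. Let $p_j=\Pr(\hat\jmath(X)=j)$, and let $N_j$ be the number of labels averaged in $b_j$. These labels have mean $m_j$ and variance at most $2$. Thus, for $p_j>0$,
$$
E(b_j-m_j)^2\le2E[\mathbf 1_{N_j>0}/N_j]+(1-p_j)^n\le\frac5{np_j}.
$$
It follows that $E(b_{\hat\jmath(X)}-m_{\hat\jmath(X)})^2\le5K/n\le CLh_0^{2\beta}$.

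Finally, $\hat f(X)=b_{\hat\jmath(X)}$ unless two scores differ by at most $2/H$. The vectors $c_j$ are distinct almost surely, because the rows $P_j$ are. Given $Z$, the difference $\ell_j(X)-\ell_{j'}(X)$ is Gaussian with standard deviation $2\sigma\|c_j-c_{j'}\|$. By the choice of $H$, the exceptional event has probability at most $1/n$. Combining these bounds proves the theorem. ∎

### B.3 Proof of Theorem 3

We use three priors, based on Lemma 6 and (F4). In each, $f_0(Z)=\omega s^\beta/2$ for a uniform sign $\omega$.

Suppose the laws of the available information under $\omega=1$ and $\omega=-1$ have Hellinger affinity at least $1/2$. By Le Cam's inequality, any guess of $\omega$ is wrong with probability at least $1/16$. The Bayes risk is then at least $s^{2\beta}/64$.

Below, we reveal the point $\gamma\in\Gamma_s$ of every observation. Let $m$ be the number of training points that share $\gamma$ with the test point. Then $Em\le Cns^d$.

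*(i) The term $h_0$.* Let $\mu$ be uniform on $\Gamma_s$, with independent values $\pm s^\beta/2$ at its points. The affinity is $E\exp(-ms^{2\beta}/8)\ge1-Cns^{2\beta+d}$. Take $s=ch_0$.

*(ii) The term $\sigma$.* Let $\mu$ be uniform on the points $(\gamma,\pm su_\gamma)$, where the $u_\gamma$ are independent and uniform on $\{\pm D'^{-1/2}\}^{D'}$. Set $f_0(\gamma,\pm su_\gamma)=\pm s^\beta/2$. If all $u_\gamma$ are revealed, the affinity is $\exp(-s^2/(2\sigma^2))$. Take $s=c\sigma$.

*(iii) The term $(\lambda/n)^{1/(d+4)}$.* Use the same prior, but reveal the signs of the training points instead of the $u_\gamma$. The labels then carry no further information.

By sufficiency, we observe the signed sum of the $m$ relevant training points, together with the test point. After scaling, these form $D'$ conditionally independent pairs
$$
(a\epsilon+g,\ \omega b\epsilon+g'),\qquad a^2=\frac{ms^2}{\sigma^2D'},\qquad b^2=\frac{s^2}{\sigma^2D'}.
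$$
In each pair, $\epsilon$ is a uniform sign and $g,g'$ are standard normal.

Let $p_a$ be the density of $a\epsilon+g$. Given $\omega$, a pair has density
$$
p_a(x)p_b(y)\big(1+\omega\tanh(ax)\tanh(by)\big).
$$
By Jensen's inequality,
$$
\int\tanh^2(ax)\,p_a(x)\,dx=1-e^{-a^2/2}E\frac1{\cosh(ag)}\le1-e^{-a^2}\le a^2 .
$$
Since $\sqrt{1-x}\ge1-x$ on $[0,1]$, each pair has affinity at least $1-a^2b^2$. The total affinity is therefore at least
$$
1-E[D'a^2b^2]\ge1-Cns^{d+4}/\lambda,
$$
where we used $D'\ge D/2$. Take $s=c\min\{1,(\lambda/n)^{1/(d+4)}\}$. ∎

### B.4 Proof of Theorem 4

In this proof $n$ is large, and constants may also depend on $a_1,a_2,a_3,\eta$. Suppose that an estimator $\check f$ as in the statement exists.

*Step 1. Parameters.* Both $h_{\rm stat}$ and $h_{\rm poly}$ are within constant factors of powers of $n$. If $h_{\rm poly}=O(h_{\rm stat})$, Theorem 3 already gives a contradiction. Otherwise $h_{\rm poly}\ge n^{\epsilon_0}h_{\rm stat}$ for some $\epsilon_0>0$. In that case $h_{\rm poly}=1\wedge h_\Lambda$ and $\Lambda\ge n^{\epsilon_0}$.

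Fix $0<\epsilon<\min\{\epsilon_0,\ a_1,\ \eta/2,\ \beta/(2\beta+d)\}$, and put
$$
h=n^{-\epsilon}h_{\rm poly},\qquad \Lambda'=\min\{\Lambda,h^{-d}\},\qquad N=\lceil h^{-d}/\Lambda'\rceil,\qquad n'=\lceil n/N\rceil .
$$
Then $h_0\le h\le n^{-\epsilon}$, and $\check f$ has worst-case risk $o(h^{2\beta})$. The number $\Lambda'$ is at least a positive power of $n$, and
$$
n'/\Lambda'\asymp nh^d\ge n^{2\beta/(2\beta+d)}.
$$
Since $h\le n^{-\epsilon}h_\Lambda$, the three terms of $h_\Lambda$ give
$$
h^4\max\{1,\ n'/\Lambda'^2\}\le Cn^{-4\epsilon}\lambda . \tag{12}
$$

Let $m$ be the least power of two with $m\ge\max\{1,n^\epsilon\sqrt{n'}/\Lambda'\}$. Then $m\le2n'/\Lambda'$. Set
$$
M=m\Big\lceil\frac{Ln'}m\Big\rceil,\quad k=\Big\lceil\frac{LM}{m\Lambda'}\Big\rceil,\quad l=\lfloor n^{-\epsilon/2}\sqrt{D'}\rfloor,\quad R=\lceil L^2\rceil,\quad \tau=\frac h\sigma\sqrt{\frac{mR}l}.
$$
These choices satisfy
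$$
\frac{mk}M\asymp\frac L{\Lambda'},\qquad k\le CL^{3/2}n^{-\epsilon}\sqrt M,\qquad \tau^2\le CL^2n^{-\epsilon/2},
$$
the last by (12). Both $M$ and $D'$ are polynomially related to $n$. Hence the conjecture applies to $(M,D',k,l)$. We construct a test that contradicts it.

*Step 2. From bits to Gaussian rows.* For small $x>0$, let $Q_1^x$ be $N(x,1)$ conditioned on $(-\infty,1/(4x)]$. Its density with respect to $N(0,1)$ is at most $2$. Hence $Q_0^x=2N(0,1)-Q_1^x$ is a probability measure, and
$$
\tfrac12(Q_0^x+Q_1^x)=N(0,1),\qquad \mathrm{TV}\big(Q_1^x,N(x,1)\big)\le e^{-c/x^2}. \tag{13}
$$
Both laws can be sampled by rejection.

Replace each input bit $b$ by an independent draw from $Q_b^\tau$. Under the null, the result is a standard Gaussian matrix $\Xi$. Under the alternative, it is within $o(1)$ in total variation of $\tau\mathbf 1_S\mathbf 1_{S'}^\top+\Xi$, where $S\times S'$ is the planted submatrix.

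Divide the rows into blocks of size $m$, and multiply each block by $m^{-1/2}$ times a Hadamard matrix. Multiply on the right by a uniformly random orthogonal matrix. Finally, scale by $\sigma/\sqrt R$ and split each row into $R$ copies as in (2).

Given $v$ and $u$, all copies are independent, and those of row $i$ have law
$$
N(hv_iu,\ \sigma^2I_{D'}).
$$
Here $u$ is a uniform unit vector independent of $v$, and $v=0$ under the null. Under the alternative, $v\in\mathbb Z^M$ is the blockwise Hadamard transform of $\mathbf 1_S$, so $\|v\|^2=mk$.

Each $|v_i|$ is at most the number of planted rows in its block. Some block has more than $J$ planted rows with probability at most $M(mk/M)^{J+1}$. This is $o(1)$ for a large constant $J$, which we now fix.

Call a law $\pi$ on $\{-J,\dots,J\}$ a *profile* if its masses are multiples of $1/M$ and
$$
p:=1-\pi(0)\in\Big[\frac{mk}{J^2M},\ \frac{mk}M\Big].
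$$
Under the alternative, the empirical law of the $v_i$ is a profile with probability $1-o(1)$. There are at most $(M+1)^{2J+1}$ profiles, and we will try all of them. Each has $p\asymp L/\Lambda'$, so $p\to0$ and $n'p\to\infty$.

Permute the rows uniformly at random. Reserve the first $2n'$ for training and the next $n'$ for testing.

*Step 3. The regression problem.* Fix a profile $\pi$. Put $K=\lfloor1/p\rfloor$ and $\omega=1/(2(1-p)+Kp)$. Choose $N$ points $\Gamma\subset\Gamma_{Jh}$, which is possible because $\Lambda'\to\infty$. Let $u_{\gamma,t}$, for $(\gamma,t)\in\Gamma\times[K]$, be independent uniform unit vectors in $\mathbb R^{D'}$.

To draw $Z\sim\mu$, first choose $\gamma\in\Gamma$ uniformly. Then:

- with probability $2(1-p)\omega$, take the *center* $(\gamma,0)$;
- with probability $p\omega$ for each $t\in[K]$, take $(\gamma,jhu_{\gamma,t})$ on the *arm* $(\gamma,t)$, where $j\sim\pi(\cdot\mid j\ne0)$.

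Each star has at most $2JK+1=O(\Lambda'/L)$ points, and there are $O(h^{-d}/L)$ points in total. By Lemma 6, $\mu\in\mathcal P(d,\Lambda)$ for every choice of directions.

Let $f_0(x,y)=(h\wedge\|y\|)^\beta$. This function belongs to $\mathcal H(\beta)$. It equals $0$ at the centers and $h^\beta$ on the arms. The centers have total mass at least $1/3$, and the arms at least $1/6$.

*Step 4. Simulating a labeled sample.* Choose an arm $(\gamma_*,t_*)$ uniformly. Its direction will be the unknown vector $u$. Draw all other directions ourselves.

For each of the $n$ observations, choose $\gamma$ uniformly. If $\gamma\ne\gamma_*$, simulate model (1) on that star directly. If $\gamma=\gamma_*$, draw the first $q$ coordinates from $N(\gamma_*,\sigma^2I_q)$, and generate the rest as follows.

- With probability $\omega$, use one copy of the next training row, with a label from $Q_1^{h^\beta}$.
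- With probability $(1-p)\omega$, use a fresh $N(0,\sigma^2I_{D'})$ vector, with a label from $Q_0^{h^\beta}$.
- With probability $p\omega$ for each $t\ne t_*$, simulate the arm $(\gamma_*,t)$ directly.

These probabilities sum to one. The expected number of training rows used is at most $n'$, so they run out with probability $o(1)$. If they do, use fresh noise in their place. Run $\check f$ on the resulting sample.

*Step 5. The test.* Complete every copy of every test row with fresh first coordinates from $N(\gamma_*,\sigma^2I_q)$. Let $F_i$ be the fraction of the $R$ copies of test row $i$ on which $\check f\ge h^\beta/2$. Let $F_0$ be the same fraction for $R$ fresh draws from $N((\gamma_*,0),\sigma^2I_D)$.

Reject the null if $F_i\ge F_0+1/2$ for some test row and some profile. The whole procedure runs in polynomial time.

Under the null, the test rows are independent of the training sample. Given $\check f$ and $\gamma_*$, the fractions $F_i$ and $F_0$ are independent averages of $R$ bits with the same mean. By Hoeffding's inequality, the rejection probability is at most
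$$
(M+1)^{2J+1}\,n'\,e^{-R/8}=o(1).
$$

*Step 6. Power.* Under the alternative, condition on $v$ and consider the true profile $\pi$. By (F3), the multipliers $v_i$ of the $3n'$ reserved rows may be replaced by independent draws from $\pi$, at a cost $O(n'/M)=o(1)$ in total variation. At a further cost $o(1)$, we may assume that the training rows never run out.

A training row with $v_i\ne0$ is then a sample from the arm $(\gamma_*,t_*)$. Within its star, it occurs with the correct probability $p\omega$. By (13), the labels of all such rows may be replaced by $N(h^\beta,1)$ variables at total cost $o(1)$.

Training rows with $v_i=0$ and fresh noise vectors have the same covariate law. Each kind occurs with probability $(1-p)\omega$. By (13), their combined label law is exactly $N(0,1)$.

After these replacements, the sample is i.i.d. from model (1) with the $\mu$ and $f_0$ of Step 3. Moreover, the joint law of the directions and the sample does not depend on $(\gamma_*,t_*)$. This arm is therefore uniform and independent of $\mu$ and $\check f$.

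The risk bound $o(h^{2\beta})$ and Markov's inequality now have two consequences. At the center $(\gamma_*,0)$, the probability that $\check f(X)\ge h^\beta/2$ is $o(1)$. On the arm $(\gamma_*,t_*)$, the probability that $\check f(X)<h^\beta/2$ is $o(1)$.

Since $n'p\to\infty$, some test row has $v_i\ne0$ with probability $1-o(1)$. The first such row has multiplier law $\pi(\cdot\mid j\ne0)$. For this row $E(1-F_i)=o(1)$, while $EF_0=o(1)$. The test thus rejects with probability $1-o(1)$, contradicting the conjecture. ∎

### B.5 Proof of Proposition 5

We use the standard moment-matching method. Let $\mu$ be uniform on the circle of radius $r=(1\wedge\lambda^{1/4})/200$ centered at the origin in the first two coordinates. It belongs to $\mathcal P(d,1)$ when $A_0$ is large enough.

Put $k=\lceil L\rceil+2$ and $a=\frac12(r/k)^\beta$. At the point with angle $\theta$, set $f_0=a\cos k\theta$, and extend $f_0$ by (F4).

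Condition on the test point $X=x$. Let its planar component have length $\varrho$ and angle $\theta_0$. Then $\|x-X_i\|^2/\sigma^2$ has the law of an independent sum $\chi_1^2(\nu_0)+\chi_{D-1}^2(\nu_i)$, where
$$
\nu_0=\frac{\|x\|^2+r^2-2r\varrho}{\sigma^2},\qquad
\nu_i=\frac{2r\varrho\,(1-\cos(\theta_i-\theta_0))}{\sigma^2}.
$$
The event $\varrho\le r+3\sigma$ has probability at least $0.98$. On it, $0\le\nu_i\le0.08\sqrt D$.

Given $Y_i$, the law of $\theta_i$ is invariant under rotation by $2\pi/k$. Hence the conditional and unconditional laws of $\nu_i$ have the same first $k-1$ moments.

Represent $\chi_{D-1}^2(\nu)$ as $\|\sqrt\nu\,u+g\|^2$, with $u$ uniform on $\{\pm(D-1)^{-1/2}\}^{D-1}$ and $g$ standard Gaussian. The likelihood ratios $\mathcal L_\nu$ of $\sqrt\nu\,u+g$ with respect to $g$ satisfy
$$
E\,\mathcal L_\nu\mathcal L_{\nu'}=\cosh\Big(\frac{\sqrt{\nu\nu'}}{D-1}\Big)^{D-1}=\sum_{j\ge0}c_j(\nu\nu')^j,\qquad 0\le c_j\le(2D-2)^{-j}.
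$$
The two mixtures therefore have likelihood ratios at squared $L^2$ distance at most $\sum_{j\ge k}100^{-j}$. Their total variation distance is at most $10^{-k}$.

On the event above, we may thus make all distances independent of the labels, at total cost $n10^{-k}\le1/100$. The law of the estimator's input then depends only on $(\|X\|,\varrho)$. By rotational symmetry, this pair is independent of the angle of $Z$.

Each of the events $f_0(Z)\ge a/2$ and $f_0(Z)\le-a/2$ has probability $1/3$. Hence the error is at least $a/2$ with probability at least $0.98(1/3-1/100)>1/4$. This gives $\mathcal R(\check f)\ge a^2/16$. ∎
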